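# Confidence Regions in Place of Bonuses: A Short Regret Proof under Statistical Functional Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho et al. (2025) claim a regret of $\tilde O(d_EH^{3/2}\sqrt K)$ for their algorithm SF-LSVI under statistical functional Bellman completeness, with eluder dimension $d_E$, horizon $H$ and $K$ episodes. We first show that the inequality in their regret theorem is false: no algorithm satisfies it. We then give a short, self-contained proof of the advertised rate, under the same completeness assumption, for a modified algorithm. Its regret is $\tilde O(d_EH^{3/2}\sqrt K+d_E^2H^3)$. If the dynamics and rewards do not depend on the step, a variant removes the second term. No covering assumption is needed.

---

Distributional reinforcement learning often represents a return distribution by finitely many statistics. Cho et al. (2025) use moments for this purpose. Their main regret theorem states that, with $T=KH$ and probability at least $1-\delta$, SF-LSVI satisfies

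$$
\mathrm{Reg}(K)\le 2H\dim_E(\mathcal F^N,1/T)+4H\sqrt{KH\log(2/\delta)}.\tag{$\star$}
$$

This is the version in their appendix; their main text has $\log(1/\delta)$. The coefficient of $\sqrt K$ does not depend on the function class, and this conflicts with the lower bound for multi-armed bandits. So $(\star)$ cannot be proved at full strength. The rate $\tilde O(d_EH^{3/2}\sqrt K)$ that they deduce from it is still a sensible target, but a proof faces two obstacles.

**Data-dependent bonuses.** Optimistic value iteration regresses on a function that contains a bonus built from the same data. Concentration must therefore hold over a whole class of bonuses.

**Changing regression targets.** When the dynamics vary with the step, known proofs of the factor $H^{3/2}$ weight each sample by an inverse variance. A weight chosen now must remain valid for every later target.

This suggests a question: *can one device remove both obstacles?*

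It can. We keep a shrinking confidence region for each possible target, pass these regions backward through the horizon, and act greedily on their upper envelope. All targets then come from one fixed finite set, and every future target is among the present ones.

Our contributions are the following.

- We refute $(\star)$ for every algorithm (Proposition 5.2).
- We prove the advertised rate for an elimination algorithm, SF-LSVE (Theorem 5.7). The proof has four short lemmas and uses one martingale inequality.
- We keep the completeness assumption of Cho et al. and drop their covering assumptions.

The positive result falls short of the original claim in two further ways. It concerns SF-LSVE, which is not computationally efficient, and we prove no upper bound for SF-LSVI itself. Also, for step-dependent dynamics, the additive term is dominated only when $K\ge d_E^2H^3$.

## 1 Related Work

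**Table 1.** Regret for step-dependent dynamics with rewards in $[0,1]$, up to logarithms. Here $d$ is each paper's own dimension and $\mathcal N$ is a covering number. The first two rows show leading terms only.

| Algorithm | Regret | Covers a bonus class | Pessimistic iteration | Efficient |
|---|---|---|---|---|
| GOLF | $\sqrt{d\log\mathcal N}\,H^2\sqrt K$ | no | no | no |
| VO$Q$L, MQL-UCB | $\sqrt{d\log\mathcal N}\,H^{3/2}\sqrt K$ | yes | yes | given oracles |
| LSVI-UCB++ (linear) | $dH^{3/2}\sqrt K+d^7H^8$ | yes | yes | yes |
| VA-LSVI-UCB++ (linear) | $dH^{3/2}\sqrt K+d^5H^4$ | yes | yes | yes |
| SF-LSVE (this paper) | $d_EH^{3/2}\sqrt K+d_E^2H^3$ | no | no | no |

**Distributional RL.** Rowland et al. (2019) studied which statistics admit an exact Bellman update. Cho et al. (2025) added an unbiasedness requirement and formulated the assumption used here. Their classification of functionals is a separate result, which we neither use nor revisit.

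**RL with general value function approximation.** The eluder dimension and the binning argument behind Lemma 5.6 are due to Russo and Van Roy (2013). Wang et al. (2020) applied them to value iteration, controlling the bonus class by subsampling. ELEANOR (Zanette et al., 2020) and GOLF (Jin et al., 2021) avoid bonuses by optimizing over all sequences of functions that fit the data. Our regions are nested, weighted versions of GOLF's. Hanneke (2024) bounded the size of a class in terms of its eluder dimension. Lemma 5.3 is a real-valued form of that observation, and we claim no novelty for it.

**Variance-weighted regression.** The closest results are VO$Q$L (Agarwal et al., 2023), MQL-UCB (H. Zhao et al., 2024), LSVI-UCB++ (He et al., 2023) and VA-LSVI-UCB++ (Q. Zhao et al., 2026). They already attain the leading rate in their settings. We borrow several ideas from this line of work:

- the law of total variance (Azar et al., 2017);
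- weights built from estimated variance and uncertainty (Zhou et al., 2021; Zhou and Gu, 2022);
- dyadic grouping of the weights (H. Zhao et al., 2024);
- one weight for both moments, as in Q. Zhao et al. (2026).

The simplification comes from combining nested regions with the greedy policy of their envelope (Lemma 5.5). We need no bonus oracle, subsampling, rare switching, pessimistic iteration, or splitting of the regression noise around $V^\star$.

## 2 Preliminaries

**Episodic MDP.** The state space $\mathcal S$ is measurable and the action set $\mathcal A$ is finite. Step $h\in[H]$ has an unknown kernel $\mathbb P_h$ and an unknown deterministic reward $r_h:\mathcal S\times\mathcal A\to[0,1]$. All functions are assumed measurable. In episode $k$ the learner receives an arbitrary state $s_1^k$ and follows a deterministic policy $\pi^k$. It visits the pairs $z_h^k=(s_h^k,a_h^k)$ and observes their rewards.

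**Policy and value functions.** The functions $V_h^\pi,Q_h^\pi,V_h^\star,Q_h^\star$ have their usual meanings. They take values in $[0,H]$ and vanish at $h=H+1$. The regret is

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(s_1^k).$$

**Additional notation.** We assume $T=KH\ge2$ and put $\epsilon=1/T$. For $V:\mathcal S\to[0,H]$, write

$$\mathcal T_hV=r_h+\mathbb P_hV,\qquad \mathbb V_hV=\mathbb P_h(V^2)-(\mathbb P_hV)^2,\qquad V^{[2]}=\frac{V^2}{2H}.$$

The notation $\tilde O$ hides polylogarithmic factors in $H,K,d_E,1/\delta$.

## 3 Statistical Functional Bellman Completeness

Let $\psi_n(\eta)=\mathbb E_{Z\sim\eta}[Z^n]/H^{n-1}$. As in Cho et al., the learner is given a product class $\mathcal F^N=\mathcal F^{(1)}\times\dots\times\mathcal F^{(N)}$ of maps $\mathcal S\times\mathcal A\to\mathbb R^N$, where $N\ge1$.

**Assumption 3.1** (Cho et al., 2025). For every $h$ and every $\bar\eta:\mathcal S\to\mathscr P([0,H])$, the class $\mathcal F^N$ contains the map

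$$z\mapsto\psi_{1:N}\big(\mathrm{law}(r_h(z)+Z)\big),\qquad s'\sim\mathbb P_h(\cdot\mid z),\quad Z\sim\bar\eta(s').$$

Let $\mathcal F$ consist of the members of $\mathcal F^{(1)}$ with values in $[0,H+1]$. Taking $\bar\eta(s)$ to be the point mass at $V(s)$ gives

$$\mathcal T_hV\in\mathcal F\qquad\text{for all }h\text{ and all }V:\mathcal S\to[0,H].\tag{1}$$

This is all we use. Since (1) also applies to $V^{[2]}$, the first coordinate already supplies the second moments needed for variance estimation.

## 4 SF-LSVE: Statistical Functional Least Square Value Elimination

Fix a finite set $\mathcal G\subseteq\mathcal F$ that is an $\epsilon$-net in the supremum norm. Lemma 5.3 constructs one. Put

$$V_f(s)=\min\{H,\max_af(s,a)\},\qquad \mathcal U=\{0\}\cup\{V_f,V_f^{[2]}:f\in\mathcal G\},$$

$$\iota=\log(6H|\mathcal G|^2/\delta),\qquad\beta=8\iota+4.$$

**Overview.** For each step $h$ and target $U\in\mathcal U$, the algorithm keeps a region $\mathcal C_h^k(U)$ of candidates for $\mathcal T_hU$. Initially $\mathcal C_h^1(U)=\mathcal G$. In each episode it plans, executes its policy, weights the new samples, and eliminates candidates.

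**Planning.** Starting from $\mathcal V_{H+1}^k=\{0\}$, define for $h=H,\dots,1$

$$\mathcal Q_h^k=\bigcup_{V\in\mathcal V_{h+1}^k}\mathcal C_h^k(V),\qquad \mathcal V_h^k=\{V_f:f\in\mathcal Q_h^k\},\qquad \pi_h^k(s)\in\arg\max_a\max_{f\in\mathcal Q_h^k}f(s,a).$$

Ties are broken in a fixed order. The *active targets* at step $h$ form the set $\mathcal U_h^k=\{V,V^{[2]}:V\in\mathcal V_{h+1}^k\}$.

**Weighting.** Define the width and the variance proxy by

$$w_h^k(z)=\max_{U\in\mathcal U_h^k}\ \max_{f,g\in\mathcal C_h^k(U)}|f(z)-g(z)|,\qquad b_h^k=w_h^k+\epsilon,$$

$$v_h^k(z)=1+5Hb_h^k(z)+\max_{V,f,g}\Big[2H\big(g(z)-r_h(z)\big)-\big(f(z)-r_h(z)\big)^2\Big]_+.\tag{2}$$

The last maximum is over $V\in\mathcal V_{h+1}^k$, $f\in\mathcal C_h^k(V)$ and $g\in\mathcal C_h^k(V^{[2]})$. The algorithm evaluates (2) only at $z_h^k$, where it has seen the reward.

**Elimination.** For every $h$ and $U\in\mathcal U$, set

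$$L_h^k(f;U)=\sum_{\tau\le k}\frac{\big(f(z_h^\tau)-r_h(z_h^\tau)-U(s_{h+1}^\tau)\big)^2}{v_h^\tau(z_h^\tau)},$$

$$\mathcal C_h^{k+1}(U)=\Big\{f\in\mathcal C_h^k(U):L_h^k(f;U)\le\min_{g\in\mathcal C_h^k(U)}L_h^k(g;U)+\beta\Big\}.$$

The regions are nonempty and decrease with $k$. By backward induction, so do $\mathcal V_h^k$ and $\mathcal U_h^k$. The definitions also give

$$b_h^k\le3H,\qquad 1+5Hb_h^k\le v_h^k\le20H^2,\qquad (b_h^k)^2/v_h^k\le1.\tag{3}$$

**Pooled variant.** If $\mathbb P_h$ and $r_h$ do not depend on $h$, we may instead replace every $v_h^k$ by the constant $2H^2$ and use the loss $\sum_jL_j^k(f;U)$ at every step.

## 5 Theoretical Analysis

All proofs are in the Appendix.

**Definition 5.1** (Eluder dimension; Russo and Van Roy, 2013). A point $z$ is *$\rho$-independent* of $z_1,\dots,z_n$ if some $f,g$ in the class satisfy

$$\sum_i\|f(z_i)-g(z_i)\|_2^2\le\rho^2\quad\text{and}\quad|f^{(1)}(z)-g^{(1)}(z)|>\rho.$$

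The dimension $\dim_E(\cdot,\epsilon)$ is the greatest length of a sequence in which, for a common $\rho\ge\epsilon$, each point is $\rho$-independent of the earlier ones.

This is the vector form used by Cho et al. Let $d_E=\dim_E(\mathcal F^N,1/T)$, assumed finite. Since $\mathcal F^N$ is a product, witnesses in $\mathcal F$ extend to witnesses in $\mathcal F^N$ that agree in the other coordinates. Hence $\dim_E(\mathcal F,\epsilon)\le d_E$. Applying (1) to the constants $0$ and $H$ shows that $d_E\ge1$.

**Proposition 5.2** (Failure of $(\star)$). *Let $m\ge2$ be an integer, $H=2$ and $K=m^8$. For every $N$ and every algorithm, there is a finite MDP and a bounded class satisfying Assumption 3.1 with $d_E\le4m^4$, such that*

$$\Pr\big[\mathrm{Reg}(K)\ge m^5/2\big]\ge1-2/m.$$

On these instances all covering numbers are finite, and the right side of $(\star)$ is at most $\big(16+8\sqrt{2\log(2/\delta)}\big)m^4$. So $(\star)$ fails for each fixed $\delta\in(0,1)$ once $m$ is large, even if polylogarithmic factors are added.

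The error is in the last lemma of their appendix. Its proof knows that $t$ bonuses are at least $e_t$, applies a counting bound at the larger threshold $\sqrt M e_t$, and lets $M\to\infty$. Two other issues lead us to change the algorithm. The cover in their confidence lemma contains the data-dependent bonus. Their pseudocode also pools all steps, which biases the regression when $\mathbb P_h$ or $r_h$ varies with $h$.

We now turn to the upper bound.

**Lemma 5.3** (Covering number). *$\mathcal F$ has an $\epsilon$-net $\mathcal G\subseteq\mathcal F$ with $|\mathcal G|\le\lceil(H+1)T\sqrt{d_E}\rceil^{d_E}$.*

By (1), we can fix for each $h$ and $U\in\mathcal U$ a function $f_{h,U}\in\mathcal G$ with $\|f_{h,U}-\mathcal T_hU\|_\infty\le\epsilon$.

**Lemma 5.4** (Confidence region). *On an event $\mathcal E$ of probability at least $1-\delta/2$, for all $k,h$, all $U\in\mathcal U_h^k$ and all $f\in\mathcal C_h^k(U)$,*

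$$f_{h,U}\in\mathcal C_h^k(U),\qquad\sum_{\tau<k}\frac{(f-f_{h,U})^2(z_h^\tau)}{v_h^\tau(z_h^\tau)}\le8\beta,\tag{4}$$

*and, pointwise on $\mathcal S\times\mathcal A$,*

$$|f-\mathcal T_hU|\le b_h^k,\qquad \mathbb V_hU\le v_h^k\le1+10Hb_h^k+\max_{V\in\mathcal V_{h+1}^k}\mathbb V_hV.\tag{5}$$

The next lemma is the central step: *every* surviving value function is close to the value of the policy being played. It therefore controls both the regret and the maximum in (5). With the functions $b_j^k$ held fixed, define

$$D_h^k(s)=\mathbb E_{\pi^k}\Big[\sum_{j=h}^Hb_j^k(s_j,a_j)\Bigm|s_h=s\Big].$$

**Lemma 5.5** (Greedy envelope). *On $\mathcal E$, every $V\in\mathcal V_h^k$ satisfies $|V-V_h^{\pi^k}|\le D_h^k$. Moreover, $V_1^\star-V_1^{\pi^k}\le D_1^k+H\epsilon$.*

**Lemma 5.6** (Weighted widths). *Let $\Gamma=1025\,d_E\,\beta\,\log_2^2(40T^2)$. On $\mathcal E$, for every $h$,*

$$\sum_{k=1}^K\frac{b_h^k(z_h^k)^2}{v_h^k(z_h^k)}\le\Gamma.$$

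**Theorem 5.7.** *Suppose Assumption 3.1 holds, and take $\mathcal G$ from Lemma 5.3. Each of the following holds with probability at least $1-\delta$.*

*(a) SF-LSVE satisfies*

$$\mathrm{Reg}(K)\le1+\sqrt{6\Gamma H^3K}+36\Gamma H^3=\tilde O\big(d_EH^{3/2}\sqrt K+d_E^2H^3\big).$$

*(b) If $\mathbb P_h$ and $r_h$ do not depend on $h$, the pooled variant satisfies*

$$\mathrm{Reg}(K)\le34\sqrt{d_E\beta H^3K}=\tilde O\big(d_EH^{3/2}\sqrt K\big).$$

For linear MDPs of dimension $d$, we have $d_E=\tilde O(d)$. The leading term in (a) then matches the $\Omega(dH^{3/2}\sqrt K)$ lower bound of Zhou et al. (2021) up to logarithms. Part (b) is essentially the GOLF argument with pooled data. We include it because it covers the setting in which the pooling of SF-LSVI is legitimate.

## 6 Conclusions

The regret inequality stated for SF-LSVI cannot hold, but its advertised leading rate follows from the same completeness assumption by a short argument. We leave open whether a version of SF-LSVI with exact width bonuses attains this rate, and whether the term $d_E^2H^3$ can be removed for step-dependent dynamics.

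# Appendix

## A Martingale Inequality

We use a standard Freedman-type bound. Let $X_t$ be martingale differences with $|X_t|\le1$, and let $\mathbb E_t$ denote expectation given the past of $X_t$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp\sum_{t\le n}(X_t-\mathbb E_tX_t^2)$ is a supermartingale. By the maximal inequality for nonnegative supermartingales, with probability at least $1-p$,

$$\sum_{t\le n}X_t\le\sum_{t\le n}\mathbb E_tX_t^2+\log(1/p)\qquad\text{for all }n.\tag{6}$$

For adapted $Y_t\in[0,1]$, take $X_t=(\mathbb E_tY_t-Y_t)/2$. Then $\mathbb E_tX_t^2\le\mathbb E_tY_t/4$, and (6) gives

$$\sum_t\mathbb E_tY_t\le2\sum_tY_t+4\log(1/p).\tag{7}$$

## B Proof

### Proof of Proposition 5.2

We embed the bandit construction of Auer et al. (2002). There are $m^4$ actions and four states: start, good, bad and end. Every episode begins at start. The reward is $1$ at good and $0$ elsewhere.

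In the MDP $M_i$, action $a$ leads from start to good with probability $\frac12+m^{-3}\mathbf 1\{a=i\}$, and otherwise to bad. The other states lead to end. In $M_0$, the probability is $\frac12$ for every action.

Let $\mathcal F^N$ consist of all maps into $[0,3^N]^N$. It satisfies Assumption 3.1 for each of these MDPs. An independent sequence cannot repeat a point, so $d_E\le4m^4$.

Let $n_i$ count the episodes whose first action is $i$, and let $P_i$ be the law of the interaction in $M_i$. Choose an action $i$ with $\mathbb E_{P_0}n_i\le K/m^4=m^4$. The chain rule for relative entropy gives

$$\mathrm{KL}(P_0\|P_i)=-\tfrac12\log(1-4m^{-6})\,\mathbb E_{P_0}n_i\le4m^{-2}.$$

By Markov's inequality and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$,

$$P_i(n_i>K/2)\le2m^{-4}+\sqrt2/m\le2/m.$$

In $M_i$ the regret equals $m^{-3}(K-n_i)$, which is at least $m^5/2$ when $n_i\le K/2$. ∎

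### Proof of Lemma 5.3

Partition $[0,H+1]$ into $q=\lceil(H+1)T\sqrt{d_E}\rceil$ intervals of length at most $\epsilon/\sqrt{d_E}$. Grow a tree of nonempty subsets with root $\mathcal F$, as follows. If a node contains $f,g$ with $|f(z)-g(z)|>\epsilon$ for some $z$, label it by one such $z$. Then split its members according to the interval containing their value at $z$.

Suppose a path from the root had labels $z_1,\dots,z_{d_E+1}$. The witnesses for $z_j$ differ by at most $\epsilon/\sqrt{d_E}$ at each of the $j-1\le d_E$ earlier labels. So each $z_j$ is $\epsilon$-independent of the earlier ones, contradicting the definition of $d_E$.

Hence the tree has at most $q^{d_E}$ leaves, each of diameter at most $\epsilon$. Choose one function from each leaf. ∎

### Proof of Lemma 5.4

*Step 1: (4) implies (5) in the same episode.* Drop the index $k$. For active $U$, both $f$ and $f_{h,U}$ lie in $\mathcal C_h(U)$, so $|f-\mathcal T_hU|\le w_h+\epsilon=b_h$. For each triple $(V,f,g)$ in (2), it follows that

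$$|2H(g-r_h)-\mathbb P_h(V^2)|\le2Hb_h,\qquad|(f-r_h)^2-(\mathbb P_hV)^2|\le(2H+1)b_h\le3Hb_h.$$

Thus the bracket in (2) is within $5Hb_h$ of $\mathbb V_hV$. This gives $\mathbb V_hV\le v_h$ and the upper bound on $v_h$. Finally, $\mathbb V_hV^{[2]}\le\mathbb V_hV$, because $x\mapsto x^2/(2H)$ is $1$-Lipschitz on $[0,H]$.

*Step 2: the event.* Fix $(h,U,f)\in[H]\times\mathcal U\times\mathcal G$, and write

$$\Delta_\tau=(f-f_{h,U})(z_h^\tau),\qquad v_\tau=v_h^\tau(z_h^\tau),\qquad\xi_\tau=U(s_{h+1}^\tau)-\mathbb P_hU(z_h^\tau).$$

Let $I_\tau$ be the indicator that $H|\Delta_\tau|\le v_\tau$ and $\mathbb V_hU(z_h^\tau)\le v_\tau$. The quantities $I_\tau,\Delta_\tau,v_\tau$ are determined before $s_{h+1}^\tau$ is drawn. So $X_\tau=I_\tau\Delta_\tau\xi_\tau/(4v_\tau)$ is a martingale difference with $|X_\tau|\le1$ and conditional variance at most $\Delta_\tau^2/(16v_\tau)$.

There are at most $3H|\mathcal G|^2$ triples. By (6) and a union bound, with probability at least $1-\delta/2$,

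$$\sum_{\tau\le k}\frac{I_\tau\Delta_\tau\xi_\tau}{v_\tau}\le\frac14\sum_{\tau\le k}\frac{\Delta_\tau^2}{v_\tau}+4\iota\tag{8}$$

for all triples and all $k$. Call this event $\mathcal E$.

*Step 3: induction on $k$.* For $k=1$, (4) is trivial. Suppose that (4), and hence (5), holds through episode $k$. Take $U\in\mathcal U_h^{k+1}$ and $f\in\mathcal C_h^k(U)$.

By nesting, $U\in\mathcal U_h^\tau$ and $f,f_{h,U}\in\mathcal C_h^\tau(U)$ for every $\tau\le k$. So (3) and (5) give $I_\tau=1$ for every $\tau\le k$.

Put $e_\tau=(f_{h,U}-\mathcal T_hU)(z_h^\tau)$. Then $2\Delta_\tau e_\tau\ge-\Delta_\tau^2/4-4\epsilon^2$. Using (8), $v_\tau\ge1$ and $k\epsilon^2\le1$,

$$L_h^k(f;U)-L_h^k(f_{h,U};U)=\sum_{\tau\le k}\frac{\Delta_\tau^2+2\Delta_\tau e_\tau-2\Delta_\tau\xi_\tau}{v_\tau}\ge\frac14\sum_{\tau\le k}\frac{\Delta_\tau^2}{v_\tau}-\beta.$$

The right side is at least $-\beta$ for every $f\in\mathcal C_h^k(U)$, so $f_{h,U}$ survives. If $f$ also survives, the left side is at most $\beta$, so $\sum_{\tau\le k}\Delta_\tau^2/v_\tau\le8\beta$. This is (4) for $k+1$. ∎

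### Proof of Lemma 5.5

Drop the index $k$ and argue backward from the trivial case $h=H+1$. Each $f\in\mathcal Q_h$ lies in $\mathcal C_h(V)$ for some $V\in\mathcal V_{h+1}$. Therefore

$$|f-Q_h^\pi|\le|f-\mathcal T_hV|+\mathbb P_h|V-V_{h+1}^\pi|\le b_h+\mathbb P_hD_{h+1}.$$

In particular, $f(s,\pi_h(s))$ is within $D_h(s)$ of $V_h^\pi(s)$ for every $f\in\mathcal Q_h$. By the choice of $\pi_h$,

$$f(s,\pi_h(s))\le\max_af(s,a)\le\max_{g\in\mathcal Q_h}g(s,\pi_h(s)).$$

Both ends are within $D_h(s)$ of $V_h^\pi(s)$, so the middle term is too. Truncation at $H$ cannot increase its distance from $V_h^\pi(s)\in[0,H]$. This proves the first claim.

For the second claim, suppose $V\in\mathcal V_{h+1}$ satisfies $V\ge V_{h+1}^\star-(H-h)\epsilon$, as $V=0$ does for $h=H$. Then $f=f_{h,V}$ belongs to $\mathcal Q_h$ and satisfies $f\ge Q_h^\star-(H-h+1)\epsilon$. Hence $V_f\ge V_h^\star-(H-h+1)\epsilon$. By induction, some $V\in\mathcal V_1$ satisfies $V_1^\star-H\epsilon\le V\le V_1^\pi+D_1$. ∎

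### Proof of Lemma 5.6

Fix $h$, and write $w_k,b_k,v_k$ for the values at $z_k=z_h^k$. The indices with $w_k\le\epsilon$ contribute at most $4K\epsilon^2\le4$. Group the other indices by the conditions

$$\rho<w_k\le2\rho,\qquad u\le v_k<2u,\qquad\rho\in\{\epsilon,2\epsilon,4\epsilon,\dots\},\quad u\in\{1,2,4,\dots\}.$$

Since $w_k\le2H$ and $v_k\le20H^2$, there are at most $J^2$ nonempty groups, where $J=\log_2(40T^2)$.

Fix a group, and place its points in chronological order into $\lfloor64\beta u/\rho^2\rfloor+1$ bins. To place $z_k$, take $f,g$ attaining the width $w_k$. By (4),

$$\sum_{\tau<k}(f-g)^2(z_\tau)/v_\tau\le32\beta.$$

The sum of $(f-g)^2$ over the earlier points of the group is therefore at most $64\beta u$. So its sum over some bin is at most $\rho^2$. Put $z_k$ in that bin. Since $|f(z_k)-g(z_k)|>\rho$, it is $\rho$-independent of the points already there.

Each bin thus ends with at most $d_E$ points, and the group has at most $d_E(1+64\beta u/\rho^2)$ members. Each member satisfies $b_k^2/v_k\le\min\{1,16\rho^2/u\}$, by (3) and $b_k\le4\rho$. So the group contributes at most $d_E(1+1024\beta)$. The total is at most $4+J^2d_E(1+1024\beta)\le\Gamma$. ∎

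### Proof of Theorem 5.7

**(a)** Let $\mathbb E_k$ denote expectation given the earlier episodes and $s_1^k$. Put $D=\sum_kD_1^k(s_1^k)$. On $\mathcal E$, Lemma 5.5 gives

$$\mathrm{Reg}(K)\le1+D.$$

We bound the total weight and the total weighted width, and then combine them.

*Total weight.* On $\mathcal E$, Lemma 5.5 and $|V-V_{h+1}^{\pi^k}|\le H$ show that every $V\in\mathcal V_{h+1}^k$ satisfies

$$\mathbb V_hV\le2\mathbb V_hV_{h+1}^{\pi^k}+2\mathbb P_h\big[(V-V_{h+1}^{\pi^k})^2\big]\le2\mathbb V_hV_{h+1}^{\pi^k}+2H\,\mathbb P_hD_{h+1}^k.$$

This and (5) are pointwise inequalities between functions fixed before episode $k$. We may therefore integrate them along $\pi^k$.

The centered return is the sum over $h$ of the martingale differences $V_{h+1}^{\pi^k}(s_{h+1}^k)-\mathbb P_hV_{h+1}^{\pi^k}(z_h^k)$. Hence $\mathbb E_k\sum_h\mathbb V_hV_{h+1}^{\pi^k}(z_h^k)$ is the variance of the return, which is at most $H^2/4$. Also $\mathbb E_k\,\mathbb P_hD_{h+1}^k(z_h^k)\le D_1^k(s_1^k)$ for each $h$. With (5), this gives

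$$\sum_k\mathbb E_k\sum_hv_h^k(z_h^k)\le KH+10HD+\tfrac12KH^2+2H^2D\le2H^2K+12H^2D.\tag{9}$$

*Total weighted width.* Apply (7) with $p=\delta/2$ to

$$Y_k=\frac1H\sum_h\frac{b_h^k(z_h^k)^2}{v_h^k(z_h^k)}\in[0,1].$$

By Lemma 5.6, with probability at least $1-\delta$, the event $\mathcal E$ holds and

$$\sum_k\mathbb E_k\sum_h\frac{b_h^k(z_h^k)^2}{v_h^k(z_h^k)}\le H\big(2\Gamma+4\log(2/\delta)\big)\le3H\Gamma.\tag{10}$$

*Conclusion.* Since $D=\sum_k\mathbb E_k\sum_hb_h^k(z_h^k)$, the Cauchy–Schwarz inequality with (9) and (10) gives

$$D^2\le6\Gamma H^3K+36\Gamma H^3D.$$

Therefore $D\le\sqrt{6\Gamma H^3K}+36\Gamma H^3$. By Lemma 5.3, $\beta=\tilde O(d_E)$ and $\Gamma=\tilde O(d_E^2)$.

**(b)** Repeat Steps 2 and 3 of the proof of Lemma 5.4 with $f_{h,U}$ chosen independently of $h$, and with the sums running over all transitions in chronological order. The constant weight $2H^2$ makes every indicator equal to $1$, and $T\epsilon^2\le1$. So, with probability at least $1-\delta/2$, every $f_{h,U}$ survives, and all $f,g\in\mathcal C_h^k(U)$ satisfy

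$$\sum_{\tau<k}\sum_j(f-g)^2(z_j^\tau)\le64\beta H^2.$$

The proof of Lemma 5.5 uses only the survival of $f_{h,U}$ and its consequence $|f-\mathcal T_hU|\le b_h^k$. Thus $\mathrm{Reg}(K)\le1+D$ again.

For $\rho\ge\epsilon$, place the visited points of width greater than $\rho$ into $\lfloor64\beta H^2/\rho^2\rfloor+H$ bins, as in Lemma 5.6. When a point arrives with witnesses $f,g$, at most $H-1$ bins contain a point of the current episode. Among the other bins, one has a sum of $(f-g)^2$ at most $\rho^2$, and the point goes there. So there are at most $d_E(H+64\beta H^2/\rho^2)$ such points. Integrating this count over $\rho\le H+1$ gives

$$\sum_{k,h}b_h^k(z_h^k)\le2T\epsilon+d_EH(H+1)+\int_0^\infty\min\Big\{T,\frac{64d_E\beta H^2}{\rho^2}\Big\}d\rho\le2+2d_EH^2+16\sqrt{d_E\beta H^3K}.$$

Now apply (7) with $p=\delta/2$ to $Y_k=\sum_hb_h^k(z_h^k)/(3H^2)$. Since $\beta\ge\max\{18,8\log(2/\delta)\}$, with probability at least $1-\delta$,

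$$\mathrm{Reg}(K)\le32\sqrt{d_E\beta H^3K}+5+4d_EH^2+12H^2\log(2/\delta)\le32\sqrt{d_E\beta H^3K}+2d_E\beta H^2.$$

We also have $\mathrm{Reg}(K)\le HK$. So the last term may be replaced by $\min\{HK,2d_E\beta H^2\}\le\sqrt{2d_E\beta H^3K}$, which proves (b). ∎
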